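# Optimal Online and Offline Approximation for Non-Monotone DR-Submodular Maximization between Two Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggarwal and Lu (2026) showed that maximizing a nonnegative DR-submodular function over a down-closed set $K\subseteq[0,1]^d$ becomes easier as the cube $[0,\zeta]^d$ inside $K$ grows, until the coefficient reaches $1/2$. We add a cube $[0,u]^d$ around $K$ and ask what the two cubes give by themselves: how well can an algorithm that acts in the inner cube compete with the best point of the outer one? We give an explicit formula for the optimal coefficient $A(\zeta,u)$ for all $0<\zeta\le u\le1$. It is attained online with $O(\sqrt T)$ regret from one stochastic gradient per round, and exceeding it offline takes exponentially many value and gradient queries. For $\zeta=u$, this settles unconstrained submodular maximization when each chosen element survives independently with probability $u$. The coefficient is then $1-u/2$ precisely when $u\ge0.569\ldots$, and a one-variable minimum below that level. For $u=1$, it is $4\zeta(1-\zeta)/(2-\zeta)^2$ up to $\zeta=2/3$, so $4/9$ is optimal for actions in the half cube. The algorithm rests on a Jensen-type inequality for DR-submodular functions with a sharp range of weights.

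## 1 Introduction

A decision maker often controls only part of the range on which an objective is defined. An invited participant may not attend, and a deployed unit may fail. If each choice takes effect with probability $u$, the reachable points form the cube $[0,u]^d$, while the objective is nonnegative and has diminishing returns (DR) on all of $[0,1]^d$. A smaller cube also arises when the constraints are unknown and only a safe level $\zeta$ for each coordinate is available.

Aggarwal and Lu (2026) study convex down-closed sets $K$ that contain a diagonal point $\zeta\mathbf1$, and hence the cube $[0,\zeta]^d$. Using projections onto $K$, they obtain a coefficient that rises from $4/9$ to $1/2$. We consider sets with
$$[0,\zeta]^d\subseteq K\subseteq[0,u]^d$$
and ask what these inclusions are worth without further access to $K$. An algorithm must then act in the inner cube and compete with the outer cube, since $K$ could be either one.

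Our main result is that the optimal coefficient, online and offline, is
$$A(\zeta,u)=\max_{0\le\gamma\le1}\min\Big\{N(\gamma)-\gamma,\ \frac\zeta u\,N(\gamma)\Big\},\tag{1}$$
where
$$N(\gamma)=\inf_{0<t\le1/2}n_t(\gamma),\qquad n_t(\gamma)=\frac{1-u+u(\gamma^t-t\gamma)}{1-ut}.\tag{2}$$

When the cubes coincide, the problem is ordinary maximization over $[0,u]^d$, and
$$A(u,u)=\min_{0<t\le1/2}\frac{1-u+u(1-t)(ut)^{t/(1-t)}}{1-ut}.\tag{3}$$
This equals $1-u/2$ if and only if $u\ge u_0\approx0.569$, where $u_0\ln(2/u_0)=1-u_0/2$. Above $u_0$, the hardest instances hide a set containing half of the coordinates. Below it, they hide a sparser set.

When the outer cube is the whole domain,
$$A(\zeta,1)=\frac{4\zeta(1-\zeta)}{(2-\zeta)^2}\quad(\zeta\le2/3),\qquad A(\zeta,1)=\frac12\quad(\zeta\ge2/3).\tag{4}$$
Thus the coefficient $1/2$, which requires $\zeta\ge1/2$ with projections, requires $\zeta\ge2/3$ without them.

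**Technical novelty in achievability.** Let $o$ be a random point of $[0,u]^d$ with mean $x$, and let $\alpha,\gamma,\tau$ be positive weights summing to one. A concave function satisfies
$$f(\alpha x+\tau\mathbf1)\ \ge\ \alpha\,\mathbb Ef(o)+\gamma f(\mathbf0)+\tau f(\mathbf1).\tag{5}$$
We prove that every DR-submodular function satisfies (5) when $\alpha+\gamma\le N(\gamma)$, in a form that supports online learning. We split off the gradient at the corner $u\mathbf1$, which leaves a monotone function. For that function we start a continuous greedy path from an affine point. The starting point is tuned so that the endpoint, viewed as a function of $x_i$, stays below the line in (5). The small coordinates are then accelerated until $f(\mathbf1)$ receives the required weight.

**Technical novelty in the upper bound.** Formula (2) involves every density $t\in(0,1/2]$, whereas a coverage function on $\rho$ symmetric elements gives only $t=1/\rho$ for an integer $\rho$. We use an explicit substitute for every real $\rho\ge2$ and subtract the largest linear cost that keeps it nonnegative. A second component makes the inner cube binding. A minimax argument shows that these two components match the algorithm for all $\zeta$ and $u$.

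**Contributions.**

1. **A sharp Jensen-type comparison.** Theorem 4.4 proves the comparison behind (5). Proposition 6.3 shows that its range of weights cannot be enlarged.
2. **Online achievability.** Corollary 5.2 attains $A(\zeta,u)$ with one gradient per round.
3. **Offline upper bound.** Theorem 6.2 gives the matching bound, and Proposition 6.4 evaluates it.
4. **Consequences.** Corollary 7.2 gives optimal coefficients for two families of constrained problems. Corollary 8.1 treats set functions with unreliable elements.

| Setting | Earlier guarantee | Optimal coefficient |
|---|---|---|
| $\zeta=u=1$ | $1/2$, known to be optimal | $1/2$ |
| $\zeta=u=2/3$ | at most $3/5$ from the monotonicity ratio | $2/3$ |
| $\zeta=u=1/2$ | at most $2/3$ from the monotonicity ratio | $\approx0.7495$ |
| $\zeta=u=1/4$ | at most $4/5$ from the monotonicity ratio | $\approx0.869$ |
| $\zeta=1/2,\ u=1$ | $4/9$ (Aggarwal and Lu, 2026) | $4/9$ |

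*Table 1: Selected values of $A(\zeta,u)$. Section 2 explains the middle column.*

## 2 Related Work

**Down-closed constraints.** The coefficient $4/9$ of Aggarwal and Lu (2026) was raised to $2\sqrt3-3$ by Aggarwal and Du (2026). Chen et al. (2026) characterize the optimal coefficient as an infimum over test functions, lying between $2\sqrt3-3$ and $0.47044$. These works have no outer level. On the edge $u=1$, our action is the linear-fractional map of Aggarwal and Lu, and our two hard components correspond to their cut and their term $J_n$. What is new on that edge is that the two match. For $u<1$ both sides need new constructions.

**Unconstrained and partially monotone objectives.** On the full cube, $1/2$ is attainable (Buchbinder et al., 2015; Bian et al., 2019) and optimal (Feige et al., 2011). On $[0,u]^d$ one has $f(y')\ge(1-u)f(y)$ for $y\le y'$, so the monotonicity ratio of Mualem and Feldman (2022) is at least $m=1-u$. They attain $\max\{m,(2+m)/4\}$ and show that the monotonicity ratio alone cannot give more than $1/(2-m)=1/(1+u)$. Our coefficient is strictly larger than this for every $u\in(0,1)$.

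**Paths and linear terms.** We use the upper-linearizable framework of Pedramfar and Aggarwal (2024). Lemma 4.1 adapts the sorted coordinate chains of Aggarwal and Lu by letting the upper chain run beyond the comparator's cube. Its affine special case includes the rounding $x/2+1/4$, used for directed cuts by Trevisan (1998). The path $1-e^{-sx}$ comes from measured continuous greedy (Feldman et al., 2011), in the form used by Lu et al. (2026). Aggarwal and Du also combine this path with coordinate chains. Splitting an objective into monotone and linear parts goes back at least to Sviridenko et al. (2017). Bodek and Feldman (2022) study such sums without constraints.

**Upper bounds.** We follow the hidden-set method of Mirrokni et al. (2008) and Vondrák (2013). Our hard function satisfies the first-order balance condition that Chen et al. (2026) use to hide groups of unequal sizes. We give a direct proof of indistinguishability.

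## 3 Problem Definition and Background

### 3.1 Objectives and oracle models

Vector inequalities, products and scalar maps act coordinatewise. A continuously differentiable function $f$ on a cube is *DR-submodular* if $y\le y'$ implies $\nabla f(y)\ge\nabla f(y')$. Such a function is concave along nonnegative directions. The property survives composition with an affine map whose matrix is nonnegative.

Fix $0<\zeta\le u\le1$, and put
$$\theta=\zeta/u,\qquad\Lambda=1/u.$$
Objectives are nonnegative and DR-submodular on $[0,1]^d$, and a supplied number $B$ bounds their values and gradient norms. Actions lie in $[0,\zeta]^d$ and comparators in $[0,u]^d$. Queries may lie anywhere in $[0,1]^d$.

*Offline*, each query returns the value and the gradient, and a number $0<v\le\mathrm{OPT}=\max_{[0,u]^d}f$ is supplied. A coefficient $a$ is achievable if expected value $(a-\varepsilon)\mathrm{OPT}$ can be obtained with $\operatorname{poly}(d,1/\varepsilon,B/v)$ queries.

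*Online*, an oblivious adversary fixes $f_1,\dots,f_T$, and the learner plays $p_j$ before querying $f_j$. A coefficient $a$ is achievable if polynomially many queries ensure
$$a\max_{o\in[0,u]^d}\sum_jf_j(o)-\mathbb E\sum_jf_j(p_j)\le\operatorname{poly}(d,B)\,T^\kappa$$
for a fixed $\kappa<1$. Our learner needs only conditionally unbiased gradient responses with conditional second moment at most $B_1^2$.

### 3.2 Fields and admissible weights

A *field of mass at most $C$* assigns to a function $f$ and a state $x$ the vector $g$ with entries
$$g_i=\int\partial_if\,d\nu_{i,x}.$$
Here the signed measures $\nu_{i,x}$ have total variation at most $C$ and do not depend on $f$ or on the comparator. Each measure constructed below consists of at most three point masses and a density along an explicit curve.

Each $n_t$ is concave and nondecreasing on $[0,1]$, with $n_t(1)=1$. Hence $N$ is concave, nondecreasing, upper semicontinuous and at most one. In particular, the maximum in (1) is attained.

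**Definition 3.1 (Admissible weights).** A pair $\alpha>0$, $\gamma\in(0,1)$ is *admissible* if $\alpha+\gamma\le N(\gamma)$.

For any $\alpha,\gamma>0$ with $\alpha+\gamma\le1$, write
$$\tau=1-\alpha-\gamma,\qquad \ell(t)=\alpha t+\tau\Lambda,\qquad R(t)=\frac{\alpha t}{\gamma+\alpha t},\qquad h=\min\{\ell,R\}.\tag{6}$$
Since $n_t(\gamma)=(\Lambda-1+\gamma^t-t\gamma)/(\Lambda-t)$, clearing the denominator shows that admissibility is equivalent to
$$1-\gamma^t\le\ell(t)\qquad(0\le t\le1/2).\tag{7}$$

## 4 Structural Results

In this section we rescale by $\Lambda$. The function $f$ is DR-submodular on $[0,\Lambda]^d$, and the state $x$ and comparator $o$ lie in $[0,1]^d$. Nonnegativity is assumed only where stated.

### 4.1 Adding coordinates to a comparison

Fix an action $p\in[0,\Lambda]^d$. For $J\subseteq[d]$, let $y^J$ agree with $y$ on $J$ and with $p$ elsewhere. Consider the inequality
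$$\alpha f(o^J)+\gamma f(\mathbf0^J)+\sigma f((\Lambda\mathbf1)^J)-f(p)\le\sum_{i\in J}g_i(o_i-x_i)\quad\text{for all }o\in[0,1]^d.\tag{8}$$
It holds trivially for $J=\varnothing$ and $\sigma=\tau$.

**Lemma 4.1 (Extension).** *Let $\alpha,\gamma>0$ and $\tau\ge0$. Suppose that (8) holds for $J=I$ and $\sigma=\tau$, and that $R(x_i)\le p_i\le\ell(x_i)$ for all $i\notin I$. There are entries $g_i$, $i\notin I$, of mass $\alpha$ such that (8) holds for $J=[d]$:*

*(i) with $\sigma=\tau$, if $p_i=\ell(x_i)$ for all $i\notin I$;*

*(ii) with some $\sigma\ge0$, if $f\ge0$.*

*Proof.* For $i\notin I$ we have $p_i\le\alpha+\tau\Lambda<\Lambda$. Put
$$\bar p_i=\min\{p_i,1\},\qquad e_i=\gamma p_i-\alpha(1-\bar p_i)x_i,\qquad\sigma_i=\frac{(\alpha+\gamma)p_i-\alpha x_i}{\Lambda-p_i}.$$
The bound $p_i\ge R(x_i)$ gives $e_i\ge0$. Therefore
$$\sigma_i(\Lambda-p_i)=e_i+\alpha(p_i-\bar p_ix_i)\ge0.$$
The bound $p_i\le\ell(x_i)$ is equivalent to $\sigma_i\le\tau$, and equality holds in one exactly when it holds in the other.

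Add the coordinates outside $I$ in nonincreasing order of $\sigma_i$, breaking ties by index. Suppose that (8) holds for $J$ with some $\sigma\ge\sigma_i$, and let $J'=J\cup\{i\}$. Set
$$a=\partial_if(\mathbf0^J),\qquad c=\partial_if((\Lambda\mathbf1)^J),\qquad g_i=\alpha\big[(1-\bar p_i)a+\bar p_ic\big].$$
DR-submodularity gives $a\ge\partial_if(o^J)\ge c$. The number $o_i-p_i$ is the difference of the nonnegative numbers $(1-\bar p_i)o_i$ and $p_i-\bar p_io_i$. Concavity in coordinate $i$ thus gives
$$\begin{aligned}\alpha\big[f(o^{J'})-f(o^J)\big]&\le\alpha(1-\bar p_i)o_i\,a-\alpha(p_i-\bar p_io_i)\,c\\&=g_i(o_i-x_i)+\gamma p_ia-\sigma_i(\Lambda-p_i)c-e_i(a-c).\end{aligned}$$
Here $e_i(a-c)\ge0$. Concavity also gives
$$p_ia\le f(\mathbf0^J)-f(\mathbf0^{J'}),\qquad-(\Lambda-p_i)c\le f((\Lambda\mathbf1)^J)-f((\Lambda\mathbf1)^{J'}).$$
Substitute these bounds and add (8). The result is (8) for $J'$ and $\sigma_i$, with the extra term $(\sigma-\sigma_i)f((\Lambda\mathbf1)^J)$ on the left. This term is zero in case (i) and nonnegative in case (ii), so it can be dropped. ∎

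**Corollary 4.2 (Affine action).** *Let $\alpha,\gamma>0$ and $\alpha^2\le4\gamma\tau$. There is a field of mass $\alpha$ such that every DR-submodular $m$ on $[0,1]^d$ satisfies*
$$\alpha m(o)+\gamma m(\mathbf0)+\tau m(\mathbf1)-m(\alpha x+\tau\mathbf1)\le\langle g,o-x\rangle.$$

*Proof.* Apply Lemma 4.1(i) with $\Lambda=1$ and $I=\varnothing$. Its hypothesis $R(t)\le\alpha t+\tau$ holds because
$$(\alpha t+\tau)(\gamma+\alpha t)-\alpha t=\gamma\tau-\alpha^2t(1-t)\ge0.\qquad∎$$

### 4.2 Monotone objectives

For $\Lambda>1$, admissible weights need not satisfy $\alpha^2\le4\gamma\tau$. The next lemma covers the whole admissible range.

**Lemma 4.3 (Monotone comparison).** *Let $(\alpha,\gamma)$ be admissible and suppose $\ell(x)\le\mathbf1$. There is a field, given by nonnegative measures of mass at most one, such that every nondecreasing DR-submodular $m$ on $[0,1]^d$ satisfies*
$$\alpha m(o)+\gamma m(\mathbf0)+\tau m(\mathbf1)-m(\ell(x))\le\langle g,o-x\rangle.\tag{9}$$

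*Proof.* Put $q=1-\sqrt\gamma$, so that $\alpha+\tau=2q(1-q)+q^2$. If $\tau\ge q^2$, then $\alpha^2\le4\gamma\tau$, and (9) follows from Corollary 4.2 and monotonicity. We may therefore assume $\tau<q^2$, or equivalently $\alpha>2q(1-q)$.

*The starting point.* For $r\in[0,q]$, define $L=L(r)\ge0$ by $(1-r)^2e^{-L}=\gamma$, and let
$$b_s(t)=1-(1-r)(1+r-2rt)e^{-st}\qquad(0\le s\le L,\ 0\le t\le1).$$
These values lie in $[0,1]$ and are nondecreasing and concave in $t$. Direct computation gives
$$b_0(t)=r^2+2r(1-r)t,\qquad\partial_sb_s=t(1-b_s),\qquad b_L(1/2)=q,$$
$$b_L'(1/2)=\lambda(r):=(1-q)(2r+L).$$

We claim that some $r$ satisfies
$$b_L(t)\le\ell(t)\qquad(0\le t\le1).\tag{10}$$
By (7), $q\le\ell(1/2)$. If $\alpha\ge\lambda(0)$, take $r=0$, so that $b_L(t)=1-\gamma^t$. Then (10) follows from (7) for $t\le1/2$, and from the tangent at $1/2$ for $t\ge1/2$. Otherwise
$$\lambda(q)=2q(1-q)<\alpha<\lambda(0),$$
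so some $r$ has $\lambda(r)=\alpha$. For this $r$, the tangent at $1/2$ proves (10) for every $t$.

*Raising the small coordinates.* The differential equation for $b_s$ is equivalent to
$$b_s(t)=e^{-s}b_0(t)+\int_0^se^{s'-s}\big[t+(1-t)b_{s'}(t)\big]ds'.\tag{11}$$
Define
$$\psi(t)=e^{-L}r^2+\int_0^Le^{s-L}b_s(t)\,ds.$$
Since $b_s(0)=r^2$, we have $\psi(0)=r^2$. Equation (11) at $t=1/2$ gives
$$\psi(1/2)=2q-1+e^{-L}(1-r)^2=q^2.$$
If $\tau\le r^2$, set $t_0=0$. Otherwise choose $t_0\in(0,1/2)$ with $\psi(t_0)=\tau$. In both cases $\psi(t_0)\ge\tau$. Put
$$v_s(t)=b_s(\max\{t,t_0\}),\qquad y_s(t)=e^{-s}b_0(t)+\int_0^se^{s'-s}\big[t+(1-t)v_{s'}(t)\big]ds'.$$

For $t\ge t_0$, (11) gives $y_s(t)=b_s(t)=v_s(t)$. For $t<t_0$, the function $y_s(t)$ is affine and nondecreasing in $t$, so $y_s(t)\le y_s(t_0)=v_s(t)$. At $s=L$, this affine expression takes the value $\psi(t_0)=\tau$ at $t=0$ and extends to the value $1-\gamma$ at $t=1$. It therefore equals $\alpha t+\tau$. Together with (10), this proves
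$$y_s(t)\le v_s(t),\qquad y_L(t)\le\ell(t)\qquad(0\le t\le1).\tag{12}$$

*Integration along the path.* Apply these maps to the coordinates of $x$, and denote the resulting vectors by $y_s$ and $v_s$. Let $w_s=o+(\mathbf1-o)v_s$. Then $y_s\le w_s\le\mathbf1$. Since $\dot y_s=x+(\mathbf1-x)v_s-y_s$, we have
$$w_s-y_s=\dot y_s+(\mathbf1-v_s)(o-x).$$
Concavity along $w_s-y_s$ gives
$$m(w_s)\le m(y_s)+\frac d{ds}m(y_s)+\big\langle(\mathbf1-v_s)\nabla m(y_s),\,o-x\big\rangle.$$
With $\beta_s=b_s(t_0)$ we have $w_s\ge(1-\beta_s)o+\beta_s\mathbf1$. Monotonicity and concavity along $\mathbf1-o$ give
$$m(w_s)\ge(1-\beta_s)m(o)+\beta_sm(\mathbf1).$$
At the start of the path, Corollary 4.2 gives
$$2r(1-r)m(o)+(1-r)^2m(\mathbf0)+r^2m(\mathbf1)\le m(y_0)+\langle g^0,o-x\rangle.\tag{13}$$
For $r=0$, this holds trivially with $g^0=\mathbf0$.

Combine the two bounds on $m(w_s)$, multiply by $e^{s-L}$, integrate over $[0,L]$, and add $e^{-L}$ times (13). We obtain
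$$\big(1-\gamma-\psi(t_0)\big)m(o)+\gamma m(\mathbf0)+\psi(t_0)m(\mathbf1)\le m(y_L)+\langle g,o-x\rangle,$$
where
$$g=e^{-L}g^0+\int_0^Le^{s-L}(\mathbf1-v_s)\nabla m(y_s)\,ds.$$
Each entry of $g$ has nonnegative weights of total mass at most one. Finally, $\psi(t_0)\ge\tau$, $m(\mathbf1)\ge m(o)$, and $m(y_L)\le m(\ell(x))$ by (12). These three facts give (9). ∎

### 4.3 General DR-submodular objectives

**Theorem 4.4 (Jensen-type comparison).** *Let $(\alpha,\gamma)$ be admissible. There are fields $g$ and $g'$ of mass at most two with the following properties. Every DR-submodular $f$ on $[0,\Lambda]^d$ satisfies, for all $x,o\in[0,1]^d$,*
$$\alpha f(o)+\gamma f(\mathbf0)+\tau f(\Lambda\mathbf1)-f(\ell(x))\le\langle g,o-x\rangle.\tag{14}$$
*If $f\ge0$, then also*
$$\alpha f(o)+\gamma f(\mathbf0)-f(h(x))\le\langle g',o-x\rangle.\tag{15}$$

*Proof.* Let $p=\ell(x)$ for (14) and $p=h(x)$ for (15). Put $I=\{i:\ell(x_i)<R(x_i)\}$. In both cases $p_i=\ell(x_i)<1$ on $I$, and $R(x_i)\le p_i\le\ell(x_i)$ outside $I$. By Lemma 4.1, it suffices to prove (8) for $J=I$ and $\sigma=\tau$.

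Assume $I\ne\varnothing$, and restrict all vectors to $I$. Let $F(y)=f(y^I)$ and $c=\nabla F(\mathbf1)$. The function $m(y)=F(y)-\langle c,y\rangle$ is DR-submodular and nondecreasing on $[0,1]^I$. Let $g^m$ be its field from Lemma 4.3, with measures $\nu_i$. Since
$$\alpha o+\tau\mathbf1-\ell(x)=\alpha(o-x)-\tau(\Lambda-1)\mathbf1,$$
inequality (9) reads
$$\alpha F(o)+\gamma F(\mathbf0)+\tau\big[F(\mathbf1)+(\Lambda-1)\langle c,\mathbf1\rangle\big]-F(\ell(x))\le\langle g^m+\alpha c,\,o-x\rangle.$$
The bracket is at least $F(\Lambda\mathbf1)$ by concavity along $\mathbf1$. This proves (8) with
$$g_i=\int\partial_iF\,d\nu_i+(\alpha-\|\nu_i\|)\,\partial_iF(\mathbf1),$$
which has mass at most two. ∎

Averaging (14) over a random $o$ with mean $x$ and undoing the rescaling gives (5).

## 5 Online Achievability

**Lemma 5.1 (Choice of weights).** *There is an admissible pair with $\alpha=A(\zeta,u)$ and $\alpha/(\alpha+\gamma)\le\theta$.*

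*Proof.* We have $N(0)=1-u$ and
$$n_t(\gamma)-\gamma=\frac{1-u+u\gamma^t-\gamma}{1-ut}.\tag{16}$$
At $\gamma=u^2/4$, the bound $\gamma^t\ge u/2$ shows that (16) is at least $(1-u/2)^2>1-u$. Both entries of the minimum in (1) are thus larger there than at $\gamma=0$. Hence $\alpha=A(\zeta,u)$ is positive, and so is any maximizer $\hat\gamma$.

Take $\gamma=\max\{\hat\gamma,\ \alpha/\theta-\alpha\}$, which ensures $\alpha/(\alpha+\gamma)\le\theta$. If $\gamma=\hat\gamma$, admissibility follows from (1). Otherwise $\alpha+\gamma=\alpha/\theta\le N(\hat\gamma)\le N(\gamma)$. ∎

We return to the original coordinates. There, (15) says that for $x,o\in[0,u]^d$,
$$\alpha f(o)+\gamma f(\mathbf0)-f\big(u\,h(x/u)\big)\le\langle g',o-x\rangle,\tag{17}$$
with measures $\nu_{i,x}$ on $[0,1]^d$ that still have mass at most two.

**Algorithm 1.** The input is an admissible pair and a compact convex set $K\subseteq[0,u]^d$ that contains $\mathbf0$ and has diameter at most $D$. Set $x_1=\mathbf0$ and $\eta=D/(2dB_1\sqrt T)$. On round $j$:

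1. Play $p_j=u\,h(x_j/u)$.
2. Draw $i$ uniformly from $[d]$, and draw $Y$ with law proportional to $|\nu_{i,x_j}|$.
3. Query the gradient of $f_j$ at $Y$. Multiply entry $i$ of the response by $d\|\nu_{i,x_j}\|$ and by the sign of $\nu_{i,x_j}$ at $Y$. Set the other entries to zero, and call the result $\hat g_j$.
4. Let $x_{j+1}$ be the projection of $x_j+\eta\hat g_j$ onto $K$.

**Corollary 5.2 (Regret).** *For every $o\in K$, Algorithm 1 satisfies*
$$\sum_j\big[\alpha f_j(o)+\gamma f_j(\mathbf0)\big]-\mathbb E\sum_jf_j(p_j)\le2dDB_1\sqrt T.$$
*With $K=[0,u]^d$ and the weights of Lemma 5.1, the coefficient is $A(\zeta,u)$, every action lies in $[0,\zeta]^d$, and the projection is coordinatewise clipping.*

*Proof.* Conditional on the past, $\hat g_j$ is unbiased for the field in (17), and its second moment is at most $4d^2B_1^2$. Projected ascent (Zinkevich, 2003) satisfies
$$\sum_j\langle\hat g_j,o-x_j\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_j\|\hat g_j\|^2.$$
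Take expectations and sum (17). The actions lie in $[0,\zeta]^d$ because $h\le R(1)=\alpha/(\alpha+\gamma)\le\theta$. ∎

## 6 Offline Upper Bound

### 6.1 A coverage function with a real number of elements

Fix $t\in(0,1/2]$ and put $\rho=1/t\ge2$. For $a,b\ge0$, write $z=ta+(1-t)b$.

**Lemma 6.1 (Hiding function).** *For every $\delta>0$ there is a smooth $M:[0,\infty)^2\to\mathbb R$ such that:*

*(i) $-M$ is DR-submodular, $0\le-\partial_aM\le1$, and $0\le-\partial_bM\le\rho-1$;*

*(ii) $0\le M\le(1-z)_+$ and $M(1,0)=0$;*

*(iii) $M(a,b)=M(z,z)$ whenever $a\le b+\delta$, and $M(z,z)\ge(1-z)_+^\rho-3\rho\delta$.*

*Proof.* Define
$$M_0(a,b)=\begin{cases}(1-z)_+^\rho,&a\le b,\\(1-a)_+(1-b)_+^{\rho-1},&a\ge b.\end{cases}$$
This function is Lipschitz. Almost everywhere $\nabla M_0=-(P_1,(\rho-1)P_2)$, where
$$(P_1,P_2)=\begin{cases}\big((1-z)_+^{\rho-1},\ (1-z)_+^{\rho-1}\big),&a\le b,\\\big((1-b)^{\rho-1},\ (1-a)(1-b)^{\rho-2}\big),&b\le a<1,\\(0,0),&a\ge\max\{b,1\}.\end{cases}$$
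The functions $P_1,P_2$ take values in $[0,1]$. Since $\rho\ge2$, they are nonincreasing in each variable on either side of the line $a=b$. The formulas agree on that line, so they are nonincreasing everywhere. Also $M_0(1,0)=0$, and $M_0\le(1-z)_+$ because $z\le a$ when $a\ge b$.

Let $\xi$ have a smooth density supported in $[0,\delta]\times[2\delta,3\delta]$, and put
$$M(a,b)=\mathbb E\,M_0(a+\xi_1,b+\xi_2).$$
Averaging the gradient gives (i), and $0\le M\le M_0$ gives (ii). If $a\le b+\delta$, then $a+\xi_1\le b+\xi_2$, so
$$M(a,b)=\mathbb E\big(1-z-t\xi_1-(1-t)\xi_2\big)_+^\rho.$$
This depends only on $z$. The shift is at most $3\delta$, and $(1-z)_+^\rho$ is $\rho$-Lipschitz for $z\ge0$, which proves (iii). ∎

### 6.2 The query lower bound

**Theorem 6.2 (Offline upper bound).** *For every $\varepsilon>0$, attaining expected coefficient $A(\zeta,u)+\varepsilon$ requires $\exp(\Omega(d))$ value-and-gradient queries. The supplied bounds $B$ and $v$ of the hard instances do not depend on $d$.*

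*Proof.* *Choice of parameters.* For $\omega\in[0,1]$, put
$$\Psi_\omega(t,\gamma)=(1-\omega)\big(n_t(\gamma)-\gamma\big)+\omega\theta\,n_t(\gamma).$$
We claim that
$$A(\zeta,u)=\inf_\omega\max_\gamma\inf_t\Psi_\omega(t,\gamma)=\inf_{\omega,t}\max_\gamma\Psi_\omega(t,\gamma).\tag{18}$$
By the theorem of Sion (1958), an infimum and a supremum over convex sets, one of them compact, can be exchanged under the following conditions. The function must be quasiconvex and lower semicontinuous in the minimized variable, and quasiconcave and upper semicontinuous in the maximized one.

For the first equality, $\inf_t\Psi_\omega=(1-\omega)(N(\gamma)-\gamma)+\omega\theta N(\gamma)$ is affine in $\omega$, and concave and upper semicontinuous in $\gamma$. For the second, $\Psi_\omega$ is continuous on $(0,1/2]\times[0,1]$ and concave in $\gamma$. It is quasiconvex in $t$ because $n_t(\gamma)$ is a convex function of $t$ divided by a positive affine one. This proves (18).

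By continuity, we can now fix $\omega$, a rational $t$, and $\delta>0$ with
$$\max_\gamma\Psi_\omega(t,\gamma)+6\rho\delta\le A(\zeta,u)+\varepsilon/2.\tag{19}$$

*The objective in three variables.* With $M$ from Lemma 6.1, define on $[0,\Lambda]^3$
$$V(a,b)=\frac{\Lambda-z-tM(a,b)}{\Lambda-t},\qquad F(w,a,b)=(1-\omega)(V-M)+\omega\,wV.$$
By parts (i) and (ii), the function $V-M=(\Lambda-z-\Lambda M)/(\Lambda-t)$ is DR-submodular and nonnegative. The same holds for $V$. Since $t(\rho-1)=1-t$, part (i) also shows that $V$ is nonincreasing. Hence $wV$ is DR-submodular, and $F$ is nonnegative and DR-submodular. Moreover, $F(1,1,0)=1$.

Let $0\le w,z\le\theta$, and put $\gamma=(1-z)^\rho$, so that $z=1-\gamma^t$. Part (iii) gives
$$M(z,z)\ge\gamma-3\rho\delta,\qquad V(z,z)\le n_t(\gamma)+3\rho\delta.$$
By (19),
$$F(w,z,z)\le A(\zeta,u)+\varepsilon/2.\tag{20}$$

*Hiding the optimum.* Let $d=2k$ with $tk$ an integer. Split the coordinates into blocks $W$ and $Z$ of size $k$, and choose $O\subseteq Z$ uniformly among the sets of size $tk$. For $y\in[0,1]^d$, let $w,a,b$ be the means of $\Lambda y$ over $W$, $O$ and $Z\setminus O$. Then $z$ is the mean of $\Lambda y$ over $Z$. Define
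$$f_O(y)=F(w,a,b),\qquad f_0(y)=F(w,z,z).$$
Both functions are nonnegative and DR-submodular, and $f_0$ does not depend on $O$. Their values and gradient norms are bounded independently of $k$. Their optima over $[0,u]^d$ are at least $f_O(u\mathbf1_{W\cup O})=1$ and $F(1,\frac12,\frac12)>0$, respectively. They can therefore be supplied with the same $B$ and $v$.

For a fixed $y$ we have $a-b=(a-z)/(1-t)$. The inequality of Hoeffding (1963) for sampling without replacement gives
$$\Pr_O(a-b\ge\delta)\le e^{-ck},\qquad c=t\delta^2u^2/2.\tag{21}$$
If $a-b<\delta$, then $f_O=f_0$ in a neighborhood of $y$, so their values and gradients agree at $y$.

Fix the random seed of an algorithm that makes at most $Q$ queries, and run it on $f_0$. Its queries and its output do not depend on $O$. With probability at least $1-(Q+1)e^{-ck}$, all these points satisfy $a-b<\delta$. In that event the run on $f_O$ is identical. Its output has $w,z\le\theta$, so (20) bounds its value.

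Averaging over $O$ and the seed, the expected value on $f_O$ is at most
$$A(\zeta,u)+\varepsilon/2+(Q+1)e^{-ck}\max F.$$
Every $f_O$ has optimum at least one, so the coefficient $A(\zeta,u)+\varepsilon$ forces $Q=\exp(\Omega(d))$. ∎

**Proposition 6.3 (Admissibility is necessary).** *Let $\alpha,\gamma>0$ and $\alpha+\gamma\le1$. If (14) holds in every dimension for a field whose mass is bounded by a polynomial in the dimension, then $(\alpha,\gamma)$ is admissible.*

*Proof.* Fix a rational $t\in(0,1/2]$ and $\delta>0$. Use only the block $Z$, in rescaled coordinates, with $f_O=-M(a,b)$ and $f_0=-M(z,z)$. At $x=t\mathbf1$ and $o=\mathbf1_O$, inequality (14) and Lemma 6.1(ii) give
$$M(\ell(t),\ell(t))-\gamma\le\langle g(f_O),o-x\rangle.$$
By (21) and the bound on the mass, replacing $g(f_O)$ with $g(f_0)$ changes the expectation of the right side by $o(1)$ as $k\to\infty$. After this replacement the expectation is zero, since $\mathbb Eo=x$. Letting $\delta\to0$ gives $(1-\ell(t))_+^{1/t}\le\gamma$. This is (7) for rational $t>0$, and continuity gives the rest. ∎

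### 6.3 Exact evaluation

**Proposition 6.4 (Evaluation of $A$).** *Write $\alpha_*=A(u,u)$.*

*(i) Formula (3) holds. Let $t_*$ attain its minimum, and put $\gamma_*=(ut_*)^{1/(1-t_*)}$. Then $(\alpha_*,\gamma_*)$ is admissible, and $A(\zeta,u)=\alpha_*$ if and only if $\zeta\ge u\alpha_*/(\alpha_*+\gamma_*)$.*

*(ii) We have $\alpha_*=1-u/2$ if and only if $u\ge u_0$. In that case $\gamma_*=u^2/4$.*

*(iii) Formula (4) holds.*

*(iv) We have $\alpha_*>1/(1+u)$ for $0<u<1$.*

*Proof.* (i) By (1), $\alpha_*=\max_\gamma(N(\gamma)-\gamma)$. Exchange the maximum over $\gamma$ and the infimum over $t$, as in (18) with $\omega=0$. The function (16) is strictly concave in $\gamma$, with maximizer $(ut)^{1/(1-t)}$. Substituting this point gives the expression in (3). That expression tends to one as $t\downarrow0$ and equals $1-u/2$ at $t=1/2$, so its minimum is attained.

The function $N(\gamma)-\gamma$ lies below $n_{t_*}(\gamma)-\gamma$ and has the same maximum. Its only maximizer is therefore $\gamma_*$, and $N(\gamma_*)=\alpha_*+\gamma_*$. By (1), $A(\zeta,u)=\alpha_*$ exactly when $\theta N(\gamma_*)\ge\alpha_*$.

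(ii) For $\gamma\in(0,1)$, take $\alpha=n_{1/2}(\gamma)-\gamma$. The convex function $\ell(t)-1+\gamma^t$ then vanishes at $t=1/2$. It is nonnegative on $[0,1/2]$ exactly when its derivative at $1/2$ is nonpositive. Thus
$$N(\gamma)=n_{1/2}(\gamma)\iff n_{1/2}(\gamma)-\gamma\le\sqrt\gamma\,\ln(1/\gamma).\tag{22}$$
By (i), $\alpha_*=1-u/2$ exactly when this holds at $\gamma=u^2/4$. There the condition reads $u\ln(2/u)+u/2\ge1$, and its left side increases on $(0,1]$.

(iii) For $u=1$ and $\gamma=(1-q)^2$ we have $n_{1/2}(\gamma)=1-q^2$. Condition (22) becomes $q\le-\ln(1-q)$, which always holds. The endpoints $\gamma=0,1$ are immediate. Hence
$$A(\zeta,1)=\max_{0\le q\le1}\min\{2q(1-q),\ \zeta(1-q^2)\}.$$
For $\zeta\le2/3$, the maximum occurs at the crossing point $q=\zeta/(2-\zeta)\le1/2$. For $\zeta\ge2/3$, it occurs at $q=1/2$.

(iv) Put $s=u/(1+u)<1/2$, $\alpha=1-s=1/(1+u)$ and $\gamma=s^2$. Then $\ell(t)=(1-s)t+(1-s)^2$. Bounding $\gamma^t$ below by its tangent at $1/2$ gives
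$$\ell(t)-1+\gamma^t\ge(1-s)t-s+s^2+s(1-2t)\ln(1/s).$$
The right side is affine in $t$. It equals $s(\ln(1/s)-1+s)>0$ at $t=0$, and $(1-s)(1/2-s)>0$ at $t=1/2$. So (7) remains true for a slightly larger $\alpha$. ∎

## 7 Offline and Online Results Transfer

**Theorem 7.1 (Optimal coefficient).** *For all $0<\zeta\le u\le1$, the largest achievable online and offline coefficients both equal $A(\zeta,u)$.*

*Proof.* Corollary 5.2 gives online achievability. For the offline problem, run Algorithm 1 on a repeated objective and return one of its actions uniformly at random. The additive loss is at most $2d^{3/2}B/\sqrt T$, so $T=\lceil4d^3B^2/(\varepsilon v)^2\rceil$ queries suffice.

Theorem 6.2 gives the offline upper bound. Suppose an online learner achieved a larger coefficient. The same conversion, with $T$ polynomial in $d$, would then beat $A(\zeta,u)$ by a fixed amount on the hard instances using polynomially many queries. This contradicts Theorem 6.2. ∎

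**Corollary 7.2 (Constraints with projection access).** *Let $K\subseteq[0,u]^d$ be compact, convex and down-closed, with projection access, and compare with the best point of $K$.*

*(i) Suppose $\zeta\ge u(1-\gamma_*/\alpha_*)$. Over the sets $K$ containing $\zeta\mathbf1$, the optimal coefficient for actions in $K$ is $A(u,u)$.*

*(ii) Suppose $\zeta\le u/2$. Over all such sets $K$, the optimal coefficient for actions in $K\cap[0,\zeta]^d$ is $A(\zeta,u)$.*

*Both statements hold online and offline.*

*Proof.* The upper bounds follow by taking $K=[0,u]^d$. For achievability, run Algorithm 1 on $K$. It remains to check feasibility.

(i) Use the pair $(\alpha_*,\gamma_*)$. The hypothesis says that $R(\theta)\le\theta$. Since $R$ is concave and nondecreasing with $R(0)=0$, the slope $\lambda=R'(\theta)$ lies in $[0,1]$. Hence
$$u\,h(x/u)\le\lambda x+(1-\lambda)\zeta\mathbf1\in K,$$
and down-closedness applies.

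(ii) The weights of Lemma 5.1 satisfy $\alpha\le\gamma$ when $\theta\le1/2$. Thus $h(t)\le\min\{t,\theta\}$. ∎

At $u=1$, part (i) recovers the coefficient $1/2$ for $\zeta\ge1/2$ of Aggarwal and Lu (2026). Part (ii) shows that their $4/9$ algorithm is optimal among algorithms whose actions stay in $[0,1/2]^d$, as its own do.

## 8 Extension to Discrete Submodular Optimization

For $S\subseteq[d]$, let $S_u$ retain each element of $S$ independently with probability $u$.

**Corollary 8.1 (Unreliable elements).** *Let $f:2^{[d]}\to\mathbb R_{\ge0}$ be submodular. With $O(d^5\varepsilon^{-2})$ value queries, one can find a random set $S$ such that*
$$\mathbb Ef(S_\zeta)\ge\big(A(\zeta,u)-\varepsilon\big)\max_{X\subseteq[d]}\mathbb Ef(X_u).$$
*Any fixed coefficient above $A(\zeta,u)$ requires $\exp(\Omega(d))$ value queries. In particular, (3) is the optimal coefficient for maximizing $\mathbb Ef(S_u)$.*

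*Proof.* The multilinear extension $\Phi$ of $f$ is nonnegative and DR-submodular, and $\mathbb Ef(X_u)=\Phi(u\mathbf1_X)$. By multilinearity, the benchmark is $\mathrm{OPT}=\max_{[0,u]^d}\Phi$. Let $s$ be the largest value of $f$ on a set of size at most one. Then $0\le f\le ds$ and $\mathrm{OPT}\ge us$, and we may assume $s>0$.

Algorithm 1 uses a single partial derivative per round. Two value queries give an unbiased sampled marginal gain of absolute value at most $ds$. The proof of Corollary 5.2 therefore applies with $B_1=ds$ and $D=u\sqrt d$. A uniformly chosen action $p$ has additive loss at most
$$2d^{5/2}us/\sqrt T\le2d^{5/2}\,\mathrm{OPT}/\sqrt T.$$
Take $T=\lceil4d^5/\varepsilon^2\rceil$, and put each $i$ in $S$ independently with probability $p_i/\zeta$. Then $\mathbb E[f(S_\zeta)\mid p]=\Phi(p)$.

For the upper bound, restrict the functions $f_O$ of Theorem 6.2 to $\{0,1\}^d$. The restrictions are nonnegative and submodular. For every $S$ and every survival probability $r$, the three means of $\Lambda\mathbf1_{S_r}$ have the same expectations as those of $\Lambda r\mathbf1_S$, and variances $O(1/k)$. Since $F$ is Lipschitz,
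$$\mathbb Ef_O(\mathbf1_{S_r})=f_O(r\mathbf1_S)+O(k^{-1/2})$$
uniformly in $S$ and $O$. The benchmark is thus at least $1-O(k^{-1/2})$. The argument of Theorem 6.2 now applies with $\zeta\mathbf1_S$ as the output point. ∎

## 9 Conclusions

For actions in $[0,\zeta]^d$ and comparators in $[0,u]^d$, the optimal coefficient is $A(\zeta,u)$ online, offline, and for set functions. It is attained by the minimum of an affine map and a linear-fractional map, with weights determined by the single family of inequalities (7).

Two questions remain open. With projection access and a diagonal level below the threshold of Corollary 7.2(i), we do not determine the optimal coefficient for actions in $K$. At $u=1$, this is the range $\zeta<1/2$ left open by Aggarwal and Lu. We also do not know the optimal coefficient on a box $[l,u]^d$ with $0<l<u<1$, which models noise that can add elements as well as delete them.
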